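# Depth and Moments in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning (DRL) algorithms couple their predictions: to update one statistic, they impute a distribution from all the others. We determine how much of this coupling is necessary. We consider networks of scalar predictions that obey general nonlinear Bellman equations and are read by an arbitrary decoder. The *depth* of a network is the largest number of predictions on one chain of dependencies. We prove that networks of depth $d$ and unlimited size can approximate a continuous statistic of the discounted return, uniformly over finite environments, if and only if it is a function of the first $d$ moments. Thus independent learners of this kind cannot approximate the variance, and no bounded depth suffices for the return distribution. The proof builds one environment on which every nonlinear Bellman equation acts linearly, and then applies a polynomial identity of matrices. For smooth contractive updates that also depend on the learner's current estimate, we show that going beyond $d$ moments requires a decoder whose sensitivity is superpolynomial in the inverse error.

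## 1 Introduction

Classical reinforcement learning predicts the expected return with one number per state, which is bootstrapped from its own value at the next state. Distributional RL predicts many numbers per state, and bootstraps each of them from the others (Bellemare et al., 2017; Dabney et al., 2018). Rowland et al. (2019) explained this coupling. The predictions are statistics, and an *imputation strategy* must turn them back into a distribution before a Bellman update can be applied.

One may hope to avoid imputation by training many independent learners, with diverse discount factors, reward transformations and nonlinearities, and decoding the distribution afterwards. Populations of this kind are an established way to represent predictive knowledge (Sutton et al., 2011; van Hasselt et al., 2019). The possibility also matters in neuroscience. Expectile DRL has become a model of dopamine signalling (Dabney et al., 2020), and its imputation step is a main objection to that model (Tano et al., 2020).

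Existing theory does not decide the matter. Rowland et al. (2019) proved that a finite set of expectations is *Bellman closed* only if it is equivalent to a set of moments. However, the predictions of a population need not be statistics of the return, the decoder need not be exact, and the population may be as large as we like. We allow all three freedoms and ask:

(i) How can the coupling in a prediction algorithm be measured?

(ii) Which statistics can be learnt, even approximately, with bounded coupling and an unlimited number of predictions?

(iii) What changes for updates, such as expectile regression, that depend nonlinearly on the learner's current estimate?

For (i), we define the *depth* of a network of Bellman equations. Our main result, Theorem 4.2, answers (ii): depth $d$ yields the functions of the first $d$ moments, and no other continuous statistic. For any other statistic there is an error floor independent of the number $K$ of predictions, and it is already attained in an environment with $O(K)$ states. We give a partial answer to (iii), showing that the same barrier holds for smooth contractive updates unless the decoder is very ill-conditioned. All proofs are in the appendices.

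## 2 Background

A policy in a Markov decision process induces a Markov reward process (MRP). This consists of a state space $\mathcal X$ and, for each $x\in\mathcal X$, a joint law for the reward $R$ and next state $X'$. State spaces are standard Borel, and an MRP is *finite* if $\mathcal X$ is finite. We fix a discount factor $\gamma\in(0,1)$ and scale rewards to lie in $[0,1-\gamma]$, so that returns lie in $[0,1]$.

### 2.1 Bellman equations

Let $\eta(x)\in\mathscr P([0,1])$ be the law of $\sum_{t\ge0}\gamma^tR_t$ from state $x$. It is the unique solution of the distributional Bellman equation
$$
\eta(x)=\mathbb E_x\big[(z\mapsto R+\gamma z)_\#\,\eta(X')\big]
$$
(Bellemare et al., 2017). A *statistic* is a function $s:\mathscr P([0,1])\to\mathbb R$, and continuity refers to weak convergence.

For a signed measure $\sigma$, write $m_l(\sigma)=\int z^l\,\sigma(\mathrm dz)$. The moments $u_k(x)=m_k(\eta(x))$ satisfy
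$$
u_k(x)=\mathbb E_x\Big[\sum_{j=0}^k\binom kjR^{k-j}\gamma^ju_j(X')\Big],\qquad u_0=1 \tag{1}
$$
(Sobel, 1982). By induction on $k$ and the contraction mapping theorem, they are the only bounded solution.

### 2.2 Bellman closedness and imputation

A set of statistics is Bellman closed if it satisfies a self-contained recursion such as (1). The classification of Rowland et al. (2019) has been adapted to undiscounted problems (Marthe et al., 2023) and extended to nonlinear statistics with unbiased estimators (Cho et al., 2025).

For other statistics, an imputation strategy $\Psi$ maps the current estimates to a distribution, which is then backed up. Error bounds are known for categorical and quantile statistics (Rowland et al., 2019), for mean embeddings (Wenliang et al., 2024), and for reconstruction from moments (Bringas Miranda et al., 2026). These guarantees improve as more coupled statistics are added. We seek lower bounds that remain positive however many predictions are added.

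## 3 The role of depth in distributional RL

We begin with a vector form of the nonlinear Bellman equations of van Hasselt et al. (2019). Attaching a dependency graph to a set of predictions goes back to TD networks (Sutton & Tanner, 2004).

**Definition 3.1 (Bellman networks).** A *Bellman network* of size $K$ is a Borel map $f:[0,1-\gamma]\times\mathbb R^K\to\mathbb R^K$ that is bounded on bounded sets. A *solution* in an MRP is a bounded Borel function $u:\mathcal X\to\mathbb R^K$ with
$$
u(x)=\mathbb E_x\big[f(R,u(X'))\big]\qquad\text{for all }x\in\mathcal X. \tag{2}
$$
The network is *regular* if $f$ is continuous and maps $[0,1-\gamma]\times\mathcal C$ into $\mathcal C$ for some non-empty compact convex $\mathcal C\subset\mathbb R^K$.

Solutions are the equilibria of the temporal-difference (TD) update
$$
u(x)\leftarrow u(x)+\alpha\big(f(r,u(x'))-u(x)\big).
$$
If $f$ is continuous and is a contraction in its second argument, uniformly in $r$, then the network is regular and has exactly one solution in each MRP.

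**Definition 3.2 (Depth).** Draw an edge $k\to j$ whenever $f_k(r,u)$ depends on $u_j$. The *depth* of the network is the largest number of distinct vertices visited by a directed walk in this graph.

Running networks side by side adds their sizes, but the resulting depth is only the maximum of their depths.

**Example 3.3 (Existing algorithms).**

- Any population of independent scalar equations has depth $1$. This includes value functions with many discount factors (Fedus et al., 2019) and the memoryless units of the Laplace code (Tano et al., 2020).
- If each learner may also read one shared value function, the depth is at most $2$.
- The first $d$ equations in (1) form a regular network of depth $d$, with $\mathcal C=[0,1]^d$.
- Take $d$ statistics $\mathbb E[h_k(Z)]$, with each $h_k$ bounded, and any Borel imputation strategy $\Psi$. The generic DRL update of Rowland et al. (2019) is then the network $f_k(r,u)=\mathbb E_{Z\sim\Psi(u)}[h_k(r+\gamma Z)]$. Any ensemble of such algorithms has depth at most $d$. Categorical DRL with $d+1$ atoms is a special case.

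### 3.1 Independent learners

Depth $1$ is more expressive than it may appear. Suppose that only the first two rewards can be non-zero, and that they are either two independent coin flips or one flip paid twice. Learners with $f(r,u)=g(r)+\gamma'u$ cannot separate these cases, because they see only the marginal law of each reward. But the scalar learner $f(r,u)=r(1+u)$ predicts $\mathbb E[R_0+R_0R_1]$, and does separate them.

In undiscounted episodic problems, the independent learners $f(r,u)=e^{\lambda r}u$, with terminal value $1$, recover the whole moment generating function of the return (Howard & Matheson, 1972). With discounting, the learner for $\lambda$ must instead read the learner for $\gamma\lambda$ (Chung & Sobel, 1987), which produces an infinite chain.

Could a cleverer nonlinearity remove this chain? Counting dimensions will not answer the question. The population is unbounded, and one real number can encode a great deal. For instance, on finite graphs, one-dimensional message passing has the same separating power as message passing in any dimension (Bravo et al., 2024).

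### 3.2 Learnability

We place no restriction on how the predictions are read.

**Definition 3.4 (Learnability at depth $d$).** A statistic $s$ is *learnable at depth $d$* if, for every $\varepsilon>0$, there are a regular network of depth at most $d$, of any size $K$, and a function $D:\mathbb R^K\to\mathbb R$ such that
$$
|D(u(x))-s(\eta(x))|\le\varepsilon
$$
for every finite MRP, every $\mathcal C$-valued solution $u$ and every state $x$.

As with Bellman closedness, neither the network nor the decoder $D$ may depend on the MRP.

## 4 Analysing Bellman networks

### 4.1 Indistinguishable states

Our first result gives a single environment that defeats all networks of a given depth at once. Part (i) assumes neither continuity of the network nor uniqueness of its solution.

**Theorem 4.1.** *For each $d\ge1$ and $\gamma\in(0,1)$, there is an MRP with compact state space, rewards in $\{0,1-\gamma\}$, and two states $x_+,x_-$ with the following properties.*

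*(i) Every solution of every Bellman network of depth at most $d$ satisfies $u(x_+)=u(x_-)$.*

*(ii) The distributions $\eta(x_+)$ and $\eta(x_-)$ have the same first $d$ moments, and their moments of order $d+1$ differ by some $\kappa>0$. If $\gamma\ge1/2$, then $\kappa\ge2^{-12d^4}$.*

*(iii) For each regular network of size $K$ and depth at most $d$, the same two return distributions occur at states $x_\pm$ of an MRP with at most $CK$ states, in which some $\mathcal C$-valued solution has $u(x_+)=u(x_-)$. Here $C$ depends only on $d$ and $\gamma$.*

The idea is simplest for $d=1$. The main states form a three-dimensional cube, and the transition law is affine in the state. Every solution is therefore affine on the cube, whatever $f$ is. Transitions lead to uniformly random points of the cube or of its faces. Integration by parts, as in Stein's lemma (Stein, 1981), then shows that each reward acts on the slopes of the solution through multiplication by a scalar.

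Scalars commute, so a scalar learner cannot detect a perturbation that changes only the order of two rewards. The return can detect it, because the maps $z\mapsto r+\gamma z$ do not commute for different $r$. For larger $d$, the scalars become matrices, and commutativity is replaced by a consequence of the Cayley–Hamilton theorem.

The construction also applies when learners remember a bounded number of past rewards, with a gap that depends on the bound (Remark B.1).

### 4.2 The moment hierarchy

Theorem 4.1 concerns a single moment. By shifting, shrinking and mixing its two distributions, we obtain a classification of all continuous statistics.

**Theorem 4.2.** *A continuous statistic $s$ is learnable at depth $d$ if and only if it is a function of the first $d$ moments. More precisely:*

*(i) If it is such a function, a network of size $d$ learns it exactly.*

*(ii) Otherwise there are $\varepsilon>0$ and $C<\infty$, depending only on $s$, $d$ and $\gamma$, with the following property. For every regular network of size $K$ and depth at most $d$, there are an MRP with at most $CK$ states, a $\mathcal C$-valued solution $u$, and states $y_\pm$ such that*
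$$
u(y_+)=u(y_-),\qquad |s(\eta(y_+))-s(\eta(y_-))|>2\varepsilon .
$$

So at fixed depth, approximate and exact learnability coincide, and the $d$ linear equations (1) already learn every continuous statistic that any nonlinear population can.

Part (ii) also limits what is possible when the number of states is bounded by $S$. To achieve error $\varepsilon$ on all such MRPs, a network that is too shallow needs more than $S/C$ predictions per state. Up to a constant, this is the size of a full transition model.

**Corollary 4.3.** *The conclusion of Theorem 4.2(ii) holds for the variance when $d=1$. For every $d$, it holds for each quantile and each conditional value-at-risk of level $\tau\in(0,1)$, for each expectile of level $\tau\in(0,1)\setminus\{1/2\}$, and for $\mathbb E[h(Z)]$ whenever $h$ is continuous and is not a polynomial on $[0,1]$.*

For the distribution itself, Theorem 4.1 gives $W_1(\eta(x_+),\eta(x_-))\ge\kappa/(d+1)$. When $\gamma\ge1/2$, Wasserstein error $\varepsilon$ therefore requires depth $\Omega(\log^{1/4}(1/\varepsilon))$.

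In the other direction, $d$ moments give error $O(1/d)$ (Kong & Valiant, 2017; Bringas Miranda et al., 2026). Alternatively, $d$ layers of fine categorical approximations to the fixed-horizon returns give error arbitrarily close to $\gamma^d$ or better (cf. De Asis et al., 2020). We do not determine the optimal rate.

### 4.3 M-estimators

Expectile regression uses an update $u(x)\leftarrow u(x)+\alpha\,\psi(r,u(x'),u(x))$ that is nonlinear in the current estimate. With $f(r,v',v)=v+\psi(r,v',v)$, its equilibria solve
$$
u(x)=\mathbb E_x\big[f(R,u(X'),u(x))\big]. \tag{3}
$$
We call such an $f$ an *implicit network*. Its depth is defined as before, with an edge $k\to j$ if $f_k$ depends on $v'_j$ or on $v_j$.

In this section, norms are supremum norms or the operator norms they induce. Fix two reward distributions $\mathcal R_0,\mathcal R_1$ with different means.

**Definition 4.4 (Smooth implicit networks).** Let $\rho<1$ and $q\ge2$. A continuous implicit network is *$(\rho,q,M)$-smooth* if:

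(a) $\|f(r,v',v)-f(r,w',w)\|\le\rho\max(\|v'-w'\|,\|v-w\|)$ for all arguments;

(b) for $a\in\{0,1\}$, the average $F_a=\int f(r,\cdot,\cdot)\,\mathcal R_a(\mathrm dr)$ is $C^q$, and both $F_a(0,0)$ and the derivatives of $F_a$ of orders $1,\dots,q$ have norm at most $M$.

Condition (a) gives (3) a unique solution. Only the averaged rule needs to be smooth, so kinks are allowed. For example, consider asymmetric TD learners
$$
\psi_k=|\tau_k-\mathbb 1_{\delta_k<0}|\,\delta_k,\qquad \delta_k=r+\gamma_kv'_k-v_k,
$$
with $\tau_k\in[\tau_0,1-\tau_0]$ and $\gamma_k\in[0,\gamma_0]$, where $\tau_0>0$ and $\gamma_0<1$. They satisfy (a) with $\rho=1-\tau_0(1-\gamma_0)$. If $\mathcal R_0$ and $\mathcal R_1$ have smooth densities, they satisfy (b) for every $q$, with $M$ independent of $K$.

**Theorem 4.5.** *Let $s$ be a continuous statistic that is not a function of the first $d$ moments. There is $c>0$, depending only on $s,d,\gamma,\rho,q,M,\mathcal R_0,\mathcal R_1$, with the following property. For every $(\rho,q,M)$-smooth implicit network of depth at most $d$, and every $L$-Lipschitz decoder $D$ with $L\ge1$, some state $x$ of some finite MRP has*
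$$
|D(u(x))-s(\eta(x))|\ge c\,L^{-1/(q-1)} .
$$

For the asymmetric learners above, decoding even the variance to accuracy $\varepsilon$ therefore requires a Lipschitz constant that grows faster than every power of $1/\varepsilon$. Adding learners does not help.

## 5 Conclusion

We have shown that depth determines which continuous statistics a network of Bellman equations can learn, and that each unit of depth yields exactly one more moment. Imputation can be replaced by other forms of coupling, but not by a larger population or a more powerful decoder.

These results concern equilibria of fixed rules that do not see state labels. A learner that synchronously overwrites its value with the sample $r+\gamma u(x')$ does not settle, yet its law converges to the return distribution (cf. Amortila et al., 2020). In this sense, samples can be propagated independently while statistics cannot.

Two questions remain open. The first is the optimal error at depth $d$, for which our bounds are far apart. The second is whether implicit networks can pass the moment barrier by using ill-conditioned decoders, or by using updates outside Definition 4.4, such as quantile regression.

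# Appendices

## A A matrix identity

For non-commuting variables $X_0,X_1$, put $E=X_1-X_0$ and
$$
p(X_0,X_1)=\sum_{\pi}\operatorname{sgn}(\pi)\,X_0^{\pi(0)}E\,X_0^{\pi(1)}E\cdots E\,X_0^{\pi(d)},
$$
where $\pi$ ranges over the permutations of $\{0,\dots,d\}$. This is a form of the classical *identity of algebraicity*. For background on polynomial identities of matrices, see Amitsur & Levitzki (1950) and Drensky (2000).

The polynomial $p$ is homogeneous of degree $n=d(d+3)/2$. We write
$$
p=\sum_{w\in\{0,1\}^n}p_wX_{w_1}\cdots X_{w_n},\qquad \|p\|=\sum_w|p_w|\le2^d(d+1)!.
$$

Given a network, let $S_k$ be the set of vertices reachable from $k$, including $k$ itself. Call a $K\times K$ matrix $A$ *compatible* if $A_{kj}=0$ whenever $j\notin S_k$. The compatible matrices form an algebra containing $I$.

**Lemma A.1.** *If the network has depth at most $d$, then $p(A_0,A_1)=0$ for all compatible $A_0,A_1$.*

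*Proof.* First consider arbitrary square matrices of size at most $d$. For fixed $E$, the expression $\sum_\pi\operatorname{sgn}(\pi)Y_{\pi(0)}E\cdots EY_{\pi(d)}$ is multilinear and alternating in $Y_0,\dots,Y_d$. It therefore vanishes on linearly dependent arguments. By the Cayley–Hamilton theorem, $I,A_0,\dots,A_0^d$ are linearly dependent, so $p(A_0,A_1)=0$.

Now let $A_0,A_1$ be compatible. The $(k,j)$ entry of $p(A_0,A_1)$ is the sum, over all sequences $k=k_0,k_1,\dots,k_n=j$, of the weights
$$
\sum_wp_w\prod_{i=1}^n(A_{w_i})_{k_{i-1}k_i}.
$$
Let $g(S)$ be the total weight of the sequences whose set of vertices is exactly $S$. A sequence of non-zero weight lies along a directed walk, so $g(S)=0$ when $|S|>d$.

When $|S|\le d$, the sum $\sum_{S'\subseteq S}g(S')$ is zero. This is trivial if $k$ or $j$ is not in $S$. Otherwise the sum is an entry of $p$ evaluated at the principal submatrices indexed by $S$, and the first paragraph applies. Induction on $|S|$ now gives $g(S)=0$ for every $S$. ∎

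**Lemma A.2.** *Let $\beta\in(0,1)$, and let $Y_0,Y_1$ be bounded random variables with $\Delta=\mathbb EY_1-\mathbb EY_0\ne0$. Define $B_a\sigma=\mathbb E[(z\mapsto Y_a+\beta z)_\#\sigma]$. Let $\sigma$ be a compactly supported signed measure with $m_0(\sigma)=0$. Then the moments of $p(B_0,B_1)\sigma$ of orders $0,\dots,d$ vanish, and*
$$
m_{d+1}\big(p(B_0,B_1)\sigma\big)=(d+1)!\,\Delta^d\beta^{d(d+1)/2}\prod_{1\le i<j\le d+1}(\beta^i-\beta^j)\;m_1(\sigma).
$$

*Proof.* The adjoint of $B_a$ sends a polynomial $h$ to $z\mapsto\mathbb E\,h(Y_a+\beta z)$. Let $h$ have degree $l$. The adjoint of $B_0$ preserves the degree and multiplies the leading coefficient by $\beta^l$. The adjoint of $B_1-B_0$ kills constants. For $l\ge1$, it lowers the degree by one and multiplies the leading coefficient by $l\Delta\beta^{l-1}$.

Each term of $p$ contains $d$ factors $B_1-B_0$. Polynomials of degree at most $d$ are therefore sent to constants, which integrate to zero against $\sigma$.

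The term indexed by $\pi$ sends $z^{d+1}$ to an affine function with slope
$$
(d+1)!\,\Delta^d\beta^{d(d+1)/2}\prod_{i=0}^d\big(\beta^{d+1-i}\big)^{\pi(i)}.
$$
The signed sum of the final product over $\pi$ is the Vandermonde determinant in the statement. ∎

## B Proofs

### B.1 Proofs of results from Section 4.1

*Proof of Theorem 4.1.*

**The environment.** Let $T$ be the least positive integer with $\beta:=\gamma^T\le1/2$. For $a\in\{0,1\}$, an *$a$-block* is a deterministic path of $T$ transitions, each paying $(1-\gamma)a$.

A block acts on return distributions by
$$
B_a=(z\mapsto(1-\beta)a+\beta z)_\#.
$$
It acts on solutions of (2) by $F_a$, the $T$-fold composition of $f((1-\gamma)a,\cdot)$. The $k$th coordinate of $F_a$ depends only on the coordinates in $S_k$.

Let $W$ be the set of binary words of length less than $n$, including the empty word $\varnothing$, and let $N=|W|=2^n-1$. Let $Q=[-1,1]^W$. Write $U$ for the uniform law on $Q$, and $U_w^\pm$ for the uniform law on the face $\{t_w=\pm1\}$. For words of length at most $n$, define laws on $\{0,1\}\times Q$ by
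$$
P_\varnothing^+=\delta_1\otimes U,\qquad P_\varnothing^-=\delta_0\otimes U,\qquad P_{aw}^\pm=\delta_a\otimes U_w^\pm\quad(a\in\{0,1\},\ w\in W).
$$

The states of the MRP are the points $t\in Q$, two further states $x_\pm$, and the interior states of the blocks. From $t$ or $x_\pm$, the process draws a pair $(a,t')$ and follows an $a$-block to $t'$. The pair has law
$$
P_t=\frac1N\sum_{w\in W}\Big(\frac{1+t_w}2P_w^++\frac{1-t_w}2P_w^-\Big),
\qquad
P_{x_\pm}=\sum_{w:\,p_w\ne0}\frac{|p_w|}{\|p\|}P_w^{\pm\operatorname{sgn}p_w}.
$$
In particular,
$$
P_{x_+}-P_{x_-}=\frac1{\|p\|}\sum_{|w|=n}p_w(P_w^+-P_w^-). \tag{4}
$$

**Part (i).** Let $u$ be a solution. For $|w|\le n$, put
$$
c_w=\int F_a(u(t'))\,(P_w^+-P_w^-)(\mathrm da,\mathrm dt')\in\mathbb R^K.
$$
Equation (2) and the definitions give
$$
u(t)=u(0)+\frac1{2N}\sum_{w\in W}t_wc_w,\qquad
c_{aw}=\int F_a\circ u\;\mathrm d(U_w^+-U_w^-). \tag{5}
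$$
We claim that there are compatible matrices $A_0,A_1$ with
$$
c_{aw}=A_ac_w\qquad\text{for all }a\in\{0,1\},\ w\in W. \tag{6}
$$

Fix $a$ and $k$, and let a subscript $S$ denote restriction to the coordinates in $S=S_k$. Suppose that $\xi\in\mathbb R^W$ satisfies $\sum_w\xi_w(c_w)_S=0$. By (5), the affine map $u_S$ is constant in the direction $\xi$. For every smooth $G:\mathbb R^S\to\mathbb R$, the fundamental theorem of calculus in each coordinate gives
$$
\sum_w\xi_w\int G\circ u_S\;\mathrm d(U_w^+-U_w^-)=2\int\partial_\xi(G\circ u_S)\,\mathrm dU=0 .
$$
Hence the image of the signed measure $\sum_w\xi_w(U_w^+-U_w^-)$ under $u_S$ is zero. The $k$th coordinate of $F_a\circ u$ is a bounded Borel function of $u_S$, so $\sum_w\xi_w(c_{aw})_k=0$.

Thus every linear relation among the vectors $(c_w)_S$ also holds among the numbers $(c_{aw})_k$. The assignment $(c_w)_S\mapsto(c_{aw})_k$ therefore extends to a linear functional on $\mathbb R^S$. Taking this functional as row $k$ of $A_a$ proves (6).

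Iterating (6) gives $c_w=A_{w_1}\cdots A_{w_n}c_\varnothing$ when $|w|=n$. By (4) and Lemma A.1,
$$
u(x_+)-u(x_-)=\frac{p(A_0,A_1)\,c_\varnothing}{\|p\|}=0 .
$$

**Part (ii).** Put $\sigma_w=\int B_a\eta(t')\,(P_w^+-P_w^-)(\mathrm da,\mathrm dt')$. As in (5),
$$
\eta(t)=\eta(0)+\frac1{2N}\sum_{w\in W}t_w\sigma_w.
$$
The mean of $U$ is $0$, and the mean of $U_w^\pm$ is plus or minus the $w$th basis vector. Therefore
$$
\sigma_\varnothing=(B_1-B_0)\eta(0),\qquad \sigma_{aw}=\frac{B_a\sigma_w}{N},\qquad
\eta(x_+)-\eta(x_-)=\frac{p(B_0,B_1)\,\sigma_\varnothing}{N^n\|p\|}.
$$
We have $m_0(\sigma_\varnothing)=0$ and $m_1(\sigma_\varnothing)=1-\beta$. By Lemma A.2, the first $d$ moments agree, and the next ones differ by
$$
\kappa=\frac{(d+1)!}{N^n\|p\|}(1-\beta)^{d+1}\beta^{d(d+1)/2}\prod_{1\le i<j\le d+1}(\beta^i-\beta^j)>0 .
$$
For $d=1$, this is a variance gap of $\beta^2(1-\beta)^3/9$.

If $\gamma\ge1/2$, then $\beta\in(1/4,1/2]$, and each factor $\beta^i-\beta^j$ is at least $2^{-2d-1}$. Hence
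$$
-\log_2\kappa\le n^2+(2d+1)+d(d+1)+\tfrac12(2d+1)d(d+1)\le12d^4 .
$$

**Part (iii).** The affine maps from $Q$ to $\mathcal C$ form a non-empty, compact, convex, finite-dimensional set. The operator that sends $u$ to $t\mapsto\int F_a(u(t'))\,P_t(\mathrm da,\mathrm dt')$ maps this set continuously into itself. By Brouwer's theorem it has a fixed point $u$, which extends by (2) to a $\mathcal C$-valued solution on all states.

Consider the continuous map
$$
t\mapsto\big(t,\,F_0(u(t)),\,F_1(u(t))\big)\in\mathbb R^{N+2K}.
$$
By Carathéodory's theorem, each of the $2N+1$ laws $U,U_w^\pm$ can be replaced by a law on $Q$ with at most $N+2K+1$ atoms, without changing the mean of this map. Make these replacements in the definition of $P_w^\pm$. Retain only $x_\pm$, the atoms, and the blocks leading to the atoms. The resulting MRP has at most
$$
(2T-1)(2N+1)(N+2K+1)+2
$$
states.

The restriction of $u$ is still a solution, because the means of $F_a\circ u$ are unchanged. The restriction of $\eta$ still solves the distributional Bellman equation, because $\eta$ is affine in $t$ and the means of $t$ are unchanged. By uniqueness, it gives the return distributions of the new MRP. ∎

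**Remark B.1.** Padding both blocks with zero rewards changes only $\Delta$ and $\beta$ in Lemma A.2, so Theorem 4.1 persists with a different $\kappa>0$. One zero at the start of each block makes the reward a deterministic function of the current state.

Now suppose that $f$ may also read the previous $h$ rewards. End each block with $h$ zeros, and start $x_\pm$ with an all-zero history. Every block then begins with the same history, so its action $F_a$ still depends only on $a$, and the proof is unchanged.

### B.2 Proofs of results from Section 4.2

Given an MRP with states $x_\pm$, a *prefix* consists of finitely many additional states, including two initial states $y_\pm$. The state $y_+$ chooses at random among finitely many branches. Each branch is either a deterministic path ending at $x_+$ or $x_-$, or a transition to an absorbing state with constant reward. The state $y_-$ uses the same probabilities, rewards and absorbing states, but its paths have the endpoints $x_+$ and $x_-$ exchanged.

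**Lemma B.2.** *Let $s$ be a continuous statistic that is not a function of the first $d$ moments. Let $\sigma$ be a finite signed measure on $[0,1]$ with $m_0(\sigma)=\dots=m_d(\sigma)=0$ and $m_{d+1}(\sigma)\ne0$. There is $c=c(s,\sigma,\gamma)>0$ such that, whenever $\eta(x_+)-\eta(x_-)=\theta\sigma$ with $\theta\in(0,1]$, some prefix satisfies*
$$
|s(\eta(y_+))-s(\eta(y_-))|\ge c\,\theta .
$$
*The prefix depends on the MRP only through $\eta(x_\pm)$.*

*Proof.* We identify densities with their measures.

**Step 1: a smooth pair.** Choose $\mu,\nu$ with equal first $d$ moments and $s(\mu)\ne s(\nu)$. Apply to both the transformation $Z\mapsto\delta+(1-3\delta)Z+\delta\xi$, where $\xi$ is independent and has a smooth density supported in $[0,1]$. Then mix both with the uniform law, giving it weight $\delta$.

The first $d$ moments remain equal. For small $\delta>0$, the values of $s$ remain different. We may therefore assume that both densities are at least $\delta$ on $[0,1]$, and that $\nu-\mu\in C_c^\infty(0,1)$. Since the moments of $\nu-\mu$ of orders $0,\dots,d$ vanish, repeated integration gives $\nu-\mu=\varphi^{(d+1)}$ for some $\varphi\in C_c^\infty(0,1)$.

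**Step 2: expressing the difference through $\sigma$.** Let $H_\ell$ denote pushforward by $z\mapsto\gamma^\ell z$, and put
$$
g_\ell=\frac{(-1)^{d+1}(d+1)!}{\gamma^{\ell(d+1)}m_{d+1}(\sigma)}\,\varphi .
$$
By Taylor's theorem and the assumptions on $\sigma$,
$$
(g_\ell*H_\ell\sigma)(y)=\int g_\ell(y-\gamma^\ell z)\,\sigma(\mathrm dz)=\varphi^{(d+1)}(y)+O(\gamma^\ell),
$$
uniformly in $y$. Fix $\ell\ge1$ so large that $g:=g_\ell$ is supported in $[0,1-\gamma^\ell]$, and so that the probability law
$$
\nu'=\mu+g*H_\ell\sigma
$$
has density at least $\delta/2$ on $[0,1]$ and satisfies $s(\nu')\ne s(\mu)$. None of these choices involves $\theta$.

**Step 3: isolating a small step.** Let $g^+,g^-$ be the positive and negative parts of $g$, and put
$$
\Gamma_\pm=g^+*H_\ell\eta(x_\pm)+g^-*H_\ell\eta(x_\mp).
$$
These are non-negative measures on $[0,1]$ with densities at most $2\|g\|_\infty$, and $\Gamma_+-\Gamma_-=\theta(\nu'-\mu)$.

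Let $J=\lceil4\|g\|_\infty/(\delta\theta)\rceil$ and $\mu_j=\mu+\frac jJ(\nu'-\mu)$. For some $j\in\{0,\dots,J-1\}$,
$$
|s(\mu_{j+1})-s(\mu_j)|\ge\frac{|s(\nu')-s(\mu)|}{J}\ge2c\theta,
\qquad c:=\frac{|s(\nu')-s(\mu)|}{2(1+4\|g\|_\infty/\delta)} .
$$
The measure $\omega=\mu_j-\Gamma_-/(J\theta)$ is non-negative by the choice of $J$, and
$$
\mu_j=\omega+\frac{\Gamma_-}{J\theta},\qquad \mu_{j+1}=\omega+\frac{\Gamma_+}{J\theta}. \tag{7}
$$

**Step 4: the prefix.** The measures $\omega$, $g^+/(J\theta)$ and $g^-/(J\theta)$ have combined mass one. Approximate each weakly by a finitely supported measure of the same mass, within its support. By continuity, fine enough approximations in (7) keep the gap in $s$ at least $c\theta$. Give $y_+$ one branch for each atom, chosen with probability equal to the mass of that atom.

- For an atom $z$ of $\omega$, the branch pays $(1-\gamma)z$ forever.
- For an atom $b$ of $g^\pm/(J\theta)$, the branch is a path of $\ell$ steps to $x_\pm$. Each step pays $b(1-\gamma)/(1-\gamma^\ell)$, which lies in $[0,1-\gamma]$.

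Then $\eta(y_+)$ and $\eta(y_-)$ are the chosen approximations to $\mu_{j+1}$ and $\mu_j$. ∎

*Proof of Theorem 4.2.* Part (i) follows from (1).

For (ii), take the finite MRP and the solution given by Theorem 4.1(iii). Attach the prefix of Lemma B.2, with $\sigma=\eta(x_+)-\eta(x_-)$ and $\theta=1$. These two return distributions do not depend on the network, so neither do $c$ and the size of the prefix.

Extend $u$ to each absorbing state by choosing a fixed point of $f(r,\cdot)$ in $\mathcal C$, which exists by Brouwer's theorem. Extend it to the remaining new states by (2). Since $u(x_+)=u(x_-)$, exchanging these endpoints changes no prediction, and so $u(y_+)=u(y_-)$. This proves (ii) with $\varepsilon=c/3$.

Every decoder has error greater than $\varepsilon$ at $y_+$ or at $y_-$, so $s$ is not learnable at depth $d$. ∎

*Proof of Corollary 4.3.* The variance is continuous and is not a function of the mean.

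For the other statistics, note that Steps 2–4 above use continuity of $s$ only at laws whose density on $[0,1]$ is bounded away from zero. All the listed statistics, including quantiles, are continuous at such laws. It therefore suffices to exhibit the pair required at the end of Step 1.

Let $\mu$ be uniform and let $\nu=\mu+\varphi^{(d+1)}$, where $\varphi\in C_c^\infty(0,1)$ is scaled so that $\|\varphi^{(d+1)}\|_\infty\le1/2$. Passing from $\mu$ to $\nu$ preserves the mean. It changes the distribution function at $y$ by $\varphi^{(d)}(y)$, and it changes $\mathbb E(y-Z)_+$ by $\varphi^{(d-1)}(y)$.

- For the $\tau$-quantile, choose $\varphi^{(d)}(\tau)\ne0$.
- The conditional value-at-risk is $\max_y\{y-\mathbb E(y-Z)_+/\tau\}$, and under $\mu$ the maximum is attained at $y=\tau$. It strictly increases if $\varphi^{(d-1)}(\tau)<0$.
- The $\tau$-expectile is the root $e$ of $(1-2\tau)\mathbb E(e-Z)_+=\tau(\mathbb EZ-e)$. Choose $\varphi^{(d-1)}$ to be non-zero at the expectile of $\mu$.
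- If $\int h\,\varphi^{(d+1)}=0$ for every $\varphi$, then $h$ is a polynomial of degree at most $d$. So for any other continuous $h$, some $\varphi$ changes $\mathbb E[h(Z)]$. ∎

### B.3 Proofs of results from Section 4.3

*Proof of Theorem 4.5.* All constants below depend only on the quantities listed in the theorem. In particular, they do not depend on $K$. To *emit* a letter $a\in\{0,1\}$ means to pay an independent reward with law $\mathcal R_a$. Let $B_a$ be as in Lemma A.2, with $Y_a\sim\mathcal R_a$ and $\beta=\gamma$.

**The environment.** For $\theta\in(-1,1)$ and words of length at most $n$, define the following states.

- The state $x_*$ emits a uniformly random letter and returns to itself.
- The state $x_\varnothing^\theta$ emits $1$ with probability $(1+\theta)/2$ and $0$ otherwise, and moves to $x_*$.
- The state $x_{aw}^\theta$ emits a uniformly random letter. It moves to $x_w^\theta$ if that letter is $a$, and to $x_*$ otherwise.

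Let $b_0,\dots,b_{q-1}$ solve the Vandermonde system $\sum_jb_jj^i=\mathbb 1_{i=1}$ for $0\le i<q$. For $\theta\in(0,1/q]$, write
$$
\sum_{|w|=n}\sum_{j=0}^{q-1}p_wb_j\,\delta_{x_w^{j\theta}}=\zeta\,(\pi_+-\pi_-),
$$
where $\zeta=\frac12\|p\|\sum_j|b_j|$ and $\pi_\pm$ are probability laws. This is possible because the left side has total mass zero. The state $x_\pm$ emits $0$ and moves according to $\pi_\pm$. Only finitely many states are reachable from $x_\pm$.

**The returns differ at order $\theta$.** We have
$$
\eta(x_\varnothing^\theta)-\eta(x_*)=\tfrac\theta2(B_1-B_0)\eta(x_*),\qquad
\eta(x_{aw}^\theta)-\eta(x_*)=\tfrac12B_a\big(\eta(x_w^\theta)-\eta(x_*)\big).
$$
Hence $\eta(x_+)-\eta(x_-)=\theta\sigma$, where
$$
\sigma=\frac{B_0\,p(B_0,B_1)(B_1-B_0)\eta(x_*)}{2^{n+1}\zeta}.
$$
The operator $B_0$ preserves the order of the first non-zero moment. By Lemma A.2, $\sigma$ therefore satisfies the assumptions of Lemma B.2.

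**The predictions differ by $O(\theta^q)$.** Put $v_*=u(x_*)$ and $v_w(\theta)=u(x_w^\theta)$. Equation (3) reads
$$
v_\varnothing=\tfrac{1+\theta}2F_1(v_*,v_\varnothing)+\tfrac{1-\theta}2F_0(v_*,v_\varnothing),\qquad
v_{aw}=\tfrac12F_a(v_w,v_{aw})+\tfrac12F_{1-a}(v_*,v_{aw}).
$$
All these vectors have norm at most $M/(1-\rho)$, and $v_w(0)=v_*$ by uniqueness.

In each equation, the derivative of the right side with respect to the unknown has norm at most $\rho$. By the implicit function theorem and induction on $|w|$, each $v_w$ is $C^q$. Differentiating the equations repeatedly bounds its derivatives up to order $q$ in terms of $n,q,\rho,M$ alone.

Differentiating once at $\theta=0$ gives $\dot v_{aw}(0)=A_a\dot v_w(0)$, where
$$
A_a=\tfrac12\big(I-\tfrac12\partial_2F_0-\tfrac12\partial_2F_1\big)^{-1}\partial_1F_a .
$$
Here $\partial_1$ and $\partial_2$ are the Jacobians in the two arguments, evaluated at $(v_*,v_*)$. Expanding the inverse as a Neumann series shows that $A_a$ is compatible. Lemma A.1 then gives $\sum_{|w|=n}p_w\dot v_w(0)=0$.

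For any fixed $v$, apply Taylor's theorem to $\theta\mapsto F_0(v_w(\theta),v)$. By the choice of the $b_j$,
$$
\int F_0(u(x),v)\,(\pi_+-\pi_-)(\mathrm dx)=\frac\theta\zeta\,\partial_1F_0(v_*,v)\sum_{|w|=n}p_w\dot v_w(0)+O(\theta^q)=O(\theta^q),
$$
uniformly in $v$. Subtract the equations (3) at $x_+$ and $x_-$, and use this estimate with $v=u(x_+)$. By condition (a),
$$
\|u(x_+)-u(x_-)\|\le O(\theta^q)+\rho\,\|u(x_+)-u(x_-)\|.
$$
Thus $\|u(x_+)-u(x_-)\|\le C\theta^q$ for some constant $C>0$.

**The decoding error.** Attach the prefix of Lemma B.2, and call its constant $c_1$. Consider a pair of corresponding non-absorbing states in the two halves of the prefix. Let $e$ be the distance between their predictions, and let $e'$ be the largest such distance among their corresponding successors. Condition (a) gives $e\le\rho\max(e',e)$, and hence $e\le e'$. Working backwards from $x_\pm$, we obtain $\|u(y_+)-u(y_-)\|\le C\theta^q$.

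The decoder's errors at $y_+$ and $y_-$ therefore sum to at least $c_1\theta-LC\theta^q$. Take
$$
\theta=\min\Big\{\frac1q,\ \Big(\frac{c_1}{2CL}\Big)^{1/(q-1)}\Big\}.
$$
One of the two errors is then at least $c_1\theta/4$. Since $L\ge1$, this is at least a constant multiple of $L^{-1/(q-1)}$. ∎
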